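\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\E}{\mathtt{E}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\CF}{\mathsf{CF}}
\newcommand{\ap}[2]{#1\langle #2\rangle}
\newcommand{\PFL}{\textsf{PFL}}
\newcommand{\NFL}{\textsf{NFL}}
\newcommand{\PQFL}{\textsf{PQFL}}
\newcommand{\NQFL}{\textsf{NQFL}}
\newcommand{\NQFLm}{\textsf{NQFL}\textsuperscript{--}}
\newcommand{\MFD}{\textsf{MFD}}
\newcommand{\FDa}{\textsf{FD1}}
\newcommand{\FDb}{\textsf{FD2}}
\newcommand{\FDP}{\ensuremath{\mathsf{FD}_\Phi}}

\begin{document}
\title{Cut-Free Tableaux for Classical and Intuitionistic Free Logics with Descriptions}
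\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cut-Free Tableaux for Free Logics with Descriptions}
\institute{}
\maketitle

\begin{abstract}
The paper gives cut-free tableau calculi for definite descriptions in free logic. Indrzejczak and Zawidzki obtained sound and complete tableaux for the minimal free description theory \MFD{} over five classical free logics, using analytic cut. We show that cut can be avoided, with at most two branches per rule and with a generalized subformula property. Our calculi are sound and strongly complete for the same five logics, for their intuitionistic versions, and for their versions over any first-order definable class of Kripke frames, with expanding domains. For the positive logics the result extends to Lambert's stronger theories \FDa{} and \FDb{} and to a family of extensional theories. For finite inputs and finitely many frame axioms, a variant which reuses witnesses finds a model whenever there is one with finitely many worlds and existing objects. We also prove Craig interpolation for classical \MFD{} and \FDa, and show that the cut-free variant suggested by Indrzejczak and Zawidzki is incomplete for the positive logics.
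\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Definite descriptions} are terms which contain formulas. An atomic sentence may therefore hide a formula of any complexity, and this makes analytic proof systems hard to design. In free logic the basic account of descriptions is Lambert's \emph{minimal free description theory} (\MFD), given by the axiom
\begin{equation}
\forall y(\imath x\varphi=y\leftrightarrow\forall x(\varphi\leftrightarrow x=y)).\tag{\textsf{L}}\label{eq:L}
\end{equation}
In \emph{negative} free logics, where an atom can be true only of existing objects, (\ref{eq:L}) allows descriptions to be paraphrased away in Russell's manner. In \emph{positive} logics it does not, and it leaves open which improper descriptions coincide. Stronger theories, such as \FDa{} and \FDb{}~\cite{FL67,Kur26}, add information of this kind.

Indrzejczak and Zawidzki~\cite{IZ21} proved soundness and completeness of tableau calculi for \MFD{} over five logics. These are the positive and negative free logics \PFL{} and \NFL, the \emph{quasi-free} logics \PQFL{} and \NQFL, in which parameters always denote existing objects, and \NQFLm, which is \NQFL{} without the existence predicate. Their theorem has three limitations. First, each calculus contains an analytic cut on identities, accepted as the price of avoiding the three-premise identity rule of the earlier sequent calculi~\cite{Ind20}. They remark that a form of Leibniz's law could replace this cut, but for the positive logics the remark turns out to be incorrect (Proposition~\ref{prop:RL}). Secondly, their identity rule creates descriptions of unbounded depth, so that even a one-element model may require an infinite branch. Thirdly, only classical \MFD{} is covered. Intuitionistic tableaux and stronger theories are left there as future work. Subsequent research has produced normalization theorems~\cite{Kur25,Pet26}, calculi for neutral free logics~\cite{IP24}, and classical tableau rules for \FDa{} and \FDb{}~\cite{Kur26}. To our knowledge it has not produced a completeness proof for a cut-free analytic tableau calculus for positive \MFD, even in the classical case.

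We remove the three limitations together. Our calculi have no cut, none of their rules has more than two branches, and no description in a tableau is longer than the longest term at its root. The main result (Theorems~\ref{thm:sound} and~\ref{thm:complete}) is that they are sound and strongly complete
\begin{itemize}
\item for each of the five logics,
\item over classical logic, over intuitionistic logic, and over any first-order definable class of Kripke frames, with expanding domains,
\item for \MFD{} and, in the positive logics, also for \FDa, \FDb, and every theory which identifies descriptions by a first-order \emph{criterion} in the sense of Section~\ref{sec:theories}.
\end{itemize}

The difficulty is that, without cut, an open branch does not say which descriptions are proper. The countermodel has to decide this. Each decision affects which terms are identical, and hence the truth of formulas inside other descriptions. We break this circle by giving the identity rule a direction: terms are replaced by parameters and never the other way round. The countermodel is then built from normal forms of terms, defined by a recursion that interleaves rewriting with the evaluation of formulas.

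Section~\ref{sec:prelim} fixes the syntax and semantics, and Section~\ref{sec:calculi} introduces the calculi. Section~\ref{sec:adequacy} proves the main result and derives from it completeness for finite satisfiability and an interpolation theorem. Section~\ref{sec:related} compares the calculi with earlier systems, and Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

The language has countably many bound variables $x,y,z,\ldots$, parameters $a,b,c,\ldots$, and predicate symbols $P,Q,\ldots$ of each arity. Identity and the existence predicate $\E$ are logical symbols. Terms and formulas are given by
\begin{gather*}
t::=x\mid a\mid\imath x\varphi,\\
\varphi::=P(t_1,\ldots,t_n)\mid t_1=t_2\mid\E t\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\forall x\varphi\mid\exists x\varphi.
\end{gather*}
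Formulas of the first three kinds are \emph{atomic}, and $\neg\varphi$ abbreviates $\varphi\to\bot$. An expression is \emph{closed} if none of $x,y,z,\ldots$ is free in it; it may contain parameters. A \emph{sentence} is a closed formula. Unless we say otherwise, $r,s,t$ are closed terms, $d,e$ are closed descriptions, and $\alpha$ is an atomic sentence. Syntactic identity is written $\equiv$. For $d\equiv\imath x\varphi$ we put
\[
\ap{d}{t}:=\varphi[x/t],\qquad U(d,t):=\varphi[x/t]\land\forall x(\varphi\to x=t).
\]

A \emph{context} $\chi[\cdot]$ is a closed expression in which one occurrence of a closed term has been replaced by a hole, and $\chi[t]$ is the result of filling the hole with $t$. The hole may lie inside a description. An atomic context is \emph{shallow} if the hole is itself one of the arguments.

\subsection{Semantics}

A \emph{frame} is a non-empty preordered set $\langle W,\le\rangle$. A \emph{structure} on it consists of a non-empty set $\D$ and, for each $w\in W$, an equivalence relation $\approx_w$ on $\D$, a possibly empty set $\D_w\subseteq\D$ of existing objects, and relations $\I_w(P)\subseteq\D^n$, such that
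\begin{description}
\item[(M1)] $\D_w$ and $\I_w(P)$ are closed under $\approx_w$, and $\approx_w$, $\D_w$, $\I_w(P)$ grow along $\le$.
\end{description}
Extend the language with a name $\bar o$ for every $o\in\D$. Given a map $\|\cdot\|$ from the closed terms of the extended language to $\D$, with $\|\bar o\|=o$, satisfaction is defined as follows:
\begin{center}
\begin{tabular}{r@{\quad iff\quad}l}
$w\models P(t_1,\ldots,t_n)$ & $\langle\|t_1\|,\ldots,\|t_n\|\rangle\in\I_w(P)$,\\
$w\models t_1=t_2$ & $\|t_1\|\approx_w\|t_2\|$,\\
$w\models\E t$ & $\|t\|\in\D_w$,\\
$w\models\varphi\to\psi$ & for all $u\ge w$, if $u\models\varphi$ then $u\models\psi$,\\
$w\models\forall x\varphi$ & $u\models\varphi[x/\bar o]$ for all $u\ge w$ and $o\in\D_u$,\\
$w\models\exists x\varphi$ & $w\models\varphi[x/\bar o]$ for some $o\in\D_w$.
\end{tabular}
\end{center}
The clauses for $\bot,\land,\lor$ are the usual ones. In the negative logics the first two clauses also require $\|t_i\|\in\D_w$ for all $i$. A \emph{model} is a structure together with a map $\|\cdot\|$ such that, for all $w$,
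\begin{description}
\item[(M2)] if $\|s\|\approx_w\|t\|$, then $\|r[s]\|\approx_w\|r[t]\|$;
\item[(M3)] for $o\in\D_w$, we have $\|d\|\approx_w o$ iff $w\models U(d,\bar o)$.
\end{description}
By induction on the number of connectives and quantifiers outside descriptions, satisfaction persists along $\le$ and obeys \emph{Leibniz's law}: if $\|s\|\approx_w\|t\|$, then $w\models\varphi[s]$ iff $w\models\varphi[t]$. Condition (M3) says that (\ref{eq:L}) holds at every world.

If there is one world and $\approx$ is factored out, we obtain the semantics of~\cite{IZ21}, with two points made explicit. Uniqueness in (M3) is uniqueness among existing objects, as (\ref{eq:L}) demands. The values of improper descriptions, which are not specified in~\cite{IZ21}, are constrained by (M2), the counterpart of the Substitution Lemma assumed there.

We consider classes $\K$ of frames of two kinds. In the \emph{classical} case $\K$ consists of the one-point frames. Otherwise $\K$ is the class of all models of a set $\Theta$ of first-order sentences whose only predicate is $\le$, including reflexivity and transitivity. (On partial orders identity is definable from $\le$.) If $\Theta$ contains nothing else, we have the \emph{intuitionistic} case.

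A \emph{problem} is a pair $(\Gamma,\Delta)$ of possibly infinite sets of sentences, in which infinitely many parameters are left unused. It is \emph{satisfiable} if some world $w$ of a model on a frame in $\K$ satisfies all members of $\Gamma$ and no member of $\Delta$. In the quasi-free logics we also require $\|a\|\in\D_w$ for every parameter $a$. We write $\Gamma\models\varphi$ if $(\Gamma,\{\varphi\})$ is not satisfiable. The logic \NQFLm{} is the restriction of \NQFL{} to problems without $\E$. It will share the calculus of \NQFL, with $\E$ as an auxiliary symbol, and needs no separate treatment. The assumption that something exists can be made by adding $\exists x\,x=x$ to $\Gamma$.

\subsection{Theories of Descriptions}\label{sec:theories}

Let $X,Y,Z$ be unary predicate symbols, and put
\[
U(X,z):=Xz\land\forall y(Xy\to y=z),\qquad\Phi_2(X,Y):=\forall z(U(X,z)\leftrightarrow U(Y,z)).
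\]
A \emph{criterion} is a sentence $\Phi(X,Y)$ without descriptions or parameters, and without non-logical predicates other than $X,Y$, such that
\begin{gather*}
\Phi(X,X),\qquad\Phi(X,Y)\to\Phi(Y,X),\qquad\Phi(X,Y)\land\Phi(Y,Z)\to\Phi(X,Z),\\
\Phi(X,Y)\to\Phi_2(X,Y)
\end{gather*}
hold, under the positive clauses, in all structures on frames in $\K$. We write $\Phi(d,e)$ for the result of replacing each $Xy$ by $\ap{d}{y}$ and each $Yy$ by $\ap{e}{y}$, after renaming the variables of $\Phi$ apart from those of $d,e$ in some fixed way.

\MFD{} is the theory of all models. In the positive logics we also consider the theories obtained by imposing one of the following conditions at all worlds:
\begin{center}
\begin{tabular}{l@{\quad}l}
\FDa: & $\|\imath x(x=t)\|\approx_w\|t\|$;\\
\FDP: & if $w\models\Phi(d,e)$, then $\|d\|\approx_w\|e\|$, where $\Phi$ is a criterion;\\
\FDb: & if $w\models\forall y(y=s\leftrightarrow y=t)$, then $\|s\|\approx_w\|t\|$.
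\end{tabular}
\end{center}
Classically, the last condition says that all non-existent objects coincide, which is the usual characterization of \FDb{}~\cite{FL67}. Intuitionistically it is a form of Scott's principle that equivalent partial elements are indiscernible~\cite{Sco79}. By (M3), every model of \FDb{} is a model of \FDa{} and of $\mathsf{FD}_{\Phi_2}$.

The criterion $\forall y(Xy\leftrightarrow Yy)$ gives \MFD{} with extensionality. Further criteria are $\Phi_2(X,Y)\land(\vartheta(X)\leftrightarrow\vartheta(Y))$, for any first-order sentence $\vartheta(X)$ in $X$, $=$ and $\E$. For instance, $\vartheta(X)\equiv\exists y\,Xy$ allows failure of existence to be distinguished from failure of uniqueness.

We call \MFD{} and \FDa{} \emph{intensional}, and \FDP{} and \FDb{} \emph{extensional}. In the case of \FDb, $\Phi$ stands for $\Phi_2$. From now on a logic, a class $\K$, and a theory are fixed, the theory being \MFD{} if the logic is negative. Models and satisfiability are understood relative to this choice.

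\section{Tableau Calculi}\label{sec:calculi}

We denote the calculus for the fixed choice by $\CF$. It operates on \emph{signed sentences} $\sT_w\,\varphi$ and $\sF_w\,\varphi$, where $w$ is a label, and on \emph{frame formulas}, that is, first-order sentences in $\le$ with labels as constants. The letter $\sS$ stands for either sign.

The \emph{root parameters} of a problem $(\Gamma,\Delta)$ are those occurring in it and one further parameter $a_0$. Its \emph{root set} consists of
\begin{itemize}
\item $\sT_{w_0}\,\varphi$ for $\varphi\in\Gamma$, $\sF_{w_0}\,\varphi$ for $\varphi\in\Delta$, and the members of $\Theta$;
\item in the quasi-free logics, $\sT_{w_0}\,\E a$ for each root parameter $a$;
\item for \FDb, $\sT_{w_0}\,a=\imath x(x=a)$ for each root parameter $a$.
\end{itemize}
A \emph{tableau} for the problem is a tree built by appending members of the root set to branches and by applying rules. A branch is identified with the set of its formulas. The label $w_0$ and the root parameters count as present on every branch. A branch is \emph{closed} if it contains $\times$, and \emph{open} otherwise. A \emph{closed tableau} is a finite tableau with no open branch.

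The rules are listed in Fig.~\ref{fig:rules}. In addition, frame formulas are treated by the usual cut-free rules of classical first-order logic~\cite{Smu68}, with labels present on the branch as instances and fresh labels as witnesses. In the classical case there is just one label and there are no frame formulas: $u$ is read as $w$, and $(mon)$ is dropped.

\begin{figure}[t!]
\centering\small
\textbf{Connectives and quantifiers}\\[1.5ex]
$\dfrac{\sT\,\varphi\land\psi}{\sT\varphi,\ \sT\psi}$\qquad
$\dfrac{\sF\,\varphi\land\psi}{\sF\varphi\mid\sF\psi}$\qquad
$\dfrac{\sT\,\varphi\lor\psi}{\sT\varphi\mid\sT\psi}$\qquad
$\dfrac{\sF\,\varphi\lor\psi}{\sF\varphi,\ \sF\psi}$\\[2ex]
$\dfrac{\sT\,\varphi\to\psi}{\sF\varphi\mid\sT\psi}$\qquad
$\dfrac{\sF\,\varphi\to\psi}{w\le u,\ \sT_u\,\varphi,\ \sF_u\,\psi}$\qquad
$(mon)\ \dfrac{\sT\varphi,\ w\le v}{\sT_v\,\varphi}$\\[2ex]
$\dfrac{\sT\,\forall x\varphi,\ \sT\,\E b}{\sT\varphi[x/b]}$\quad
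$\dfrac{\sF\,\forall x\varphi}{w\le u,\ \sT_u\,\E a,\ \sF_u\,\varphi[x/a]}$\quad
$\dfrac{\sT\,\exists x\varphi}{\sT\,\E a,\ \sT\varphi[x/a]}$\quad
$\dfrac{\sF\,\exists x\varphi,\ \sT\,\E b}{\sF\varphi[x/b]}$\\[2.5ex]
\textbf{Closure}\\[1.5ex]
$\dfrac{\sF\alpha,\ \sT\alpha}{\times}$\qquad
$\dfrac{\sT\bot}{\times}$\qquad
$\dfrac{\sF\,t=t}{\times}$ (positive)\qquad
$\dfrac{\sF\,t=t,\ \sT\,\E t}{\times}$ (negative)\\[2.5ex]
\textbf{Identity and existence}\\[1.5ex]
$(sym)\ \dfrac{\sT\,s=t}{\sT\,t=s}$\qquad
$(=)\ \dfrac{\sS\alpha[t],\ \sT\,b=t}{\sS\alpha[b]}$\qquad
$(name)\ \dfrac{\sT\,\E d}{\sT\,a=d}\quad\dfrac{\sT\,d=e}{\sT\,a=d}$\\[2ex]
$(str)\ \dfrac{\sT\alpha}{\sT\,\E t}$\quad $t$ an argument of $\alpha$ (negative logics only)\\[2.5ex]
\textbf{Descriptions}\\[1.5ex]
$(\imath R)\ \dfrac{\sS\alpha[d],\ \sT\,\E b}{\sF\,b=d\mid\sS\alpha[b]}$\qquad
$(\sT\imath)\ \dfrac{\sT\,b=d,\ \sT\,\E b,\ \sT\,\E c}{\sT\,\ap{d}{b},\ \sF\,\ap{d}{c}\mid\sT\,\ap{d}{b},\ \sT\,c=b}$\\[2ex]
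$(\sF\imath)\ \dfrac{\sF\,b=d,\ \sT\,\E b}{\sF\,\ap{d}{b}\mid w\le u,\ \sT_u\,\E a,\ \sT_u\,\ap{d}{a},\ \sF_u\,a=b}$\\[2.5ex]
\textbf{Stronger theories}\\[1.5ex]
$(can)\ \dfrac{\sS\alpha[\imath x(x=t)]}{\sS\alpha[t]}$ (\FDa)\qquad
$(\Phi)\ \dfrac{\sS\alpha[d]}{\sF\,\Phi(d,e)\mid\sS\alpha[e]}$ (\FDP, \FDb)
\caption{The rules of $\CF$. A sign without a subscript carries the label $w$. The parameter $a$ and the label $u$ are fresh. In $(\Phi)$ the context is shallow, $e\in\Sub$, and all parameters of $e$ are present on the branch.}
\label{fig:rules}
\end{figure}

Several of the rules have known sources. The labelled treatment of connectives follows~\cite{Fit83,DN12}. Restricting quantifier instances to parameters, with the help of the first form of $(name)$, is due to Indrzejczak~\cite{Ind21}. The second form of $(name)$ is used in~\cite{IZ21} for \NQFLm{} only. In our positive calculi, including the quasi-free ones, the auxiliary parameter which it introduces may denote a non-existent object. Naming terms and rewriting towards the names is familiar from congruence closure~\cite{BTV03}. The rules $(\sT\imath)$ and $(\sF\imath)$ are labelled versions of rules of~\cite{IZ21}. Finally, $(\imath R)$ extends the Leibniz rule suggested in~\cite{IZ21} from false atoms to atoms of both signs. Note that in $(=)$, $(\imath R)$ and $(can)$ the hole may lie inside a description.

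\begin{example}\label{ex:liar}
Let $e\equiv\imath y\,Q(y)$. We prove
\[
\lambda:=\forall z\,\neg\bigl(e=\imath x(x=z\land\neg\E e)\bigr)
\]
in classical positive \MFD. From $\sF\lambda$ we get $\sT\,\E b$ and $\sT\,e=d$, where $d\equiv\imath x(x=b\land\neg\E e)$. The rules $(name)$ and $(=)$ give $\sT\,a=e$ and $\sT\,a=d$. Applying $(\imath R)$ to the latter yields $\sF\,b=d$ or $\sT\,a=b$. In the first case, after $(\sF\imath)$ and the rules for connectives, only a branch containing $\sT\,\E e$ stays open. So in both cases $(=)$ gives $\sT\,\E a$. Now $(\sT\imath)$ applies to $\sT\,a=d$ and leads to $\sT\,\neg\E e$. Hence we get $\sF\,\E e$ and $\sF\,\E a$, and the tableau closes.
\end{example}

It remains to define the set $\Sub$ mentioned in $(\Phi)$. It is the least set of open or closed expressions which contains all parameters and the sentences signed in the root set, and is closed under
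\begin{itemize}
\item taking subformulas and subterms,
\item substituting a parameter for a free variable,
\item replacing an occurrence of a closed term by a parameter,
\item for \FDa, replacing an occurrence of $\imath x(x=t)$, with $t$ closed, by $t$.
\end{itemize}
None of these operations increases length, where each variable or parameter counts as one symbol.

\begin{proposition}[Subformula property]\label{prop:sub}
Every sentence signed in a tableau is
\begin{enumerate}
\item a member of $\Sub$, or
\item an atomic sentence with arguments in $\Sub$, whose predicate is logical or occurs in the problem, or
\item in an extensional theory, the result of substituting parameters for the free variables of a subformula of $\Phi$, and descriptions from $\Sub$ for $X$ and $Y$.
\end{enumerate}
In particular, the arguments of all atomic sentences in a tableau belong to $\Sub$. For a finite problem, only finitely many sentences over a given finite set of parameters can occur.
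\end{proposition}

\begin{proof}
The rules for connectives and quantifiers lead from kind 1 to kind 1 and from kind 3 to kind 3. The only exception is when the subformula of $\Phi$ is $Xy$ or $Yy$, and then the sentence is some $\ap{d}{b}\in\Sub$, already of kind 1. Thus an atomic sentence of any kind is of kind 2. The rule $(mon)$ produces no new sentence. All other rules have atomic premises. Their conclusions are of kind 2, or of the form $\ap{d}{b}$ or $\Phi(d,e)$ with $d,e\in\Sub$. For a finite problem, members of $\Sub$ have bounded length and, apart from parameters, use only symbols of the root set, which gives the last claim.\qed
\end{proof}

An instance of a rule is \emph{fulfilled} on a branch $\B$ if $\B$ includes one of its sets of conclusions for some choice, not necessarily fresh, of the witnesses. A branch is \emph{saturated} if it includes the root set and fulfils every instance applicable to it. A possibly infinite tableau is \emph{fair} if each step extends an open branch by a missing root formula or by an unfulfilled instance, and every open branch is saturated. There are countably many root formulas and instances, so the usual systematic procedure produces a fair tableau for every problem.

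\section{Soundness and Completeness}\label{sec:adequacy}

\subsection{Soundness}

Let $f$ map labels to worlds of a model, and let $h$ map parameters to $\D$. Write $\chi^h$ for the result of replacing each parameter $a$ in $\chi$ by the name of $h(a)$. We say that $(f,h)$ \emph{realizes} a set $\Sigma$ if the frame formulas in $\Sigma$ are true under $f$, $f(w)\models\varphi^h$ whenever $\sT_w\,\varphi\in\Sigma$, and $f(w)\not\models\varphi^h$ whenever $\sF_w\,\varphi\in\Sigma$. No set containing $\times$ is realized.

\begin{lemma}\label{lem:sound}
If $(f,h)$ realizes $\Sigma$ and a rule is applied to premises in $\Sigma$, then $\Sigma$ together with one of the sets of conclusions is realized by a pair which differs from $(f,h)$ at most on the fresh symbols.
\end{lemma}

\begin{proof}
The cases of connectives, quantifiers, frame formulas, closure, $(mon)$, $(sym)$ and $(str)$ are immediate from the semantics. The rules $(=)$ and $(can)$ follow from Leibniz's law. For $(name)$ put $h(a)=\|d^h\|$; in the negative logics the premise guarantees that this object exists. For $(\imath R)$, either $b=d$ fails at $f(w)$, or it holds and Leibniz's law gives the right conclusion. The same argument, with $\Phi(d,e)$ in place of $b=d$, covers $(\Phi)$. In $(\sT\imath)$ and $(\sF\imath)$ we have $h(b)\in\D_{f(w)}$, so by (M3) the sentences $b=d$ and $U(d,b)$ have the same truth value at $f(w)$ under $h$. The conclusions follow by unfolding $U(d,b)$.\qed
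\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
A problem which has a closed $\CF$-tableau is not satisfiable.
\end{theorem}

\begin{proof}
If the problem is satisfied at a world, let $f(w_0)$ be that world and let $h(a)=\|a\|$. By Leibniz's law this realizes the root set; for \FDb{} recall that its models are models of \FDa. By Lemma~\ref{lem:sound}, every finite tableau has a branch which is realized together with the root set, and such a branch is open.\qed
\end{proof}

\subsection{Completeness}

Fix an open saturated branch $\B$. Let $W$ be the set of labels present on $\B$, with $w\le u$ iff this formula is on $\B$. By Hintikka's lemma for first-order logic~\cite{Smu68}, $\langle W,\le\rangle\in\K$. In the classical case we take the one-point frame. Let $\Pi$ be the set of parameters present on $\B$. Until the Satisfaction Lemma, all expressions have their parameters in $\Pi$. Put
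\[
\Pi_w=\{b\mid\sT_w\,\E b\in\B\},\qquad b\sim_w c\quad\text{iff}\quad b\equiv c\ \text{ or }\ \sT_w\,b=c\in\B.
\]
By $(sym)$ and $(=)$, $\sim_w$ is an equivalence relation and $\Pi_w$ is closed under it. By $(mon)$, both grow along $\le$. So $\Pi$, $\sim_w$ and $\Pi_w$ form a structure $\mathscr P$ for the language without non-logical predicates.

\medskip\noindent\textbf{Rank.}
Let $\delta(t)$ be the nesting depth of $\imath$ in $t$. The \emph{rank} of a closed term $t$ is the ordinal $\omega+\delta(t)$ if the theory is extensional and $t\notin\Sub$, and it is $\delta(t)$ otherwise. Fix a well-ordering $\prec$ of the closed terms in which terms of smaller rank come first.

A term is \emph{below} an ordinal $\xi$ if its rank is less than $\xi$. A sentence is below $\xi$ if the same is true of the arguments of all atomic sentences reached from it by decomposing connectives and instantiating quantifiers with parameters. Passing into a description lowers the depth and preserves membership in $\Sub$. Therefore:
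\begin{description}
\item[(R)] If $d$ and $e$ have rank at most $\xi$, then the closed proper subterms of $d$ and the sentences $\ap{d}{b}$, $U(d,b)$ and $\Phi(d,e)$ are below $\xi$.
\end{description}

\noindent\textbf{Normal forms.}
By recursion on the rank of $t$, for all $w$ at once, we define a closed term $N_w(t)$ whose rank is at most that of $t$. As soon as normal forms are defined below $\xi$, we have a relation $\Vdash$ for sentences below $\xi$:
\begin{center}
\begin{tabular}{r@{\quad iff\quad}l}
$w\Vdash P(t_1,\ldots,t_n)$ & $\sT_w\,P(N_w(t_1),\ldots,N_w(t_n))\in\B$,\\
$w\Vdash\E t$ & $\sT_w\,\E N_w(t)\in\B$,\\
$w\Vdash s=t$ & $N_w(s)\equiv N_w(t)$ (and $w\Vdash\E s$ in the negative logics).
\end{tabular}
\end{center}
Compound sentences are evaluated by the Kripke clauses, with the quantifiers at a label $u$ ranging over $\Pi_u$.

For a parameter $b$, $N_w(b)$ is the $\prec$-least member of its $\sim_w$-class. For a description $d$ of rank $\xi$ we first define a description $d^w$ of rank at most $\xi$.
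\begin{itemize}
\item In an intensional theory, $d^w$ results from $d$ by replacing every maximal occurrence of a closed proper subterm $t$ by $N_w(t)$.
\item In an extensional theory put, for every $e$ of rank at most $\xi$,
\[
X^e_u=\{b\in\Pi_u\mid v\Vdash\ap{e}{N_v(b)}\text{ for all }v\ge u\}.
\]
These sets are closed under $\sim_u$ and grow along $\le$. Write $e\asymp_w e'$ if $\Phi(X,Y)$ holds at $w$ in $\mathscr P$ when $X,Y$ are interpreted by $X^e,X^{e'}$. Since $\Phi$ is a criterion, $\asymp_w$ is an equivalence relation, and it grows along $\le$. Let $d^w$ be the $\prec$-least description with $d^w\asymp_w d$.
\end{itemize}
For $e$ of rank at most $\xi$ write
\[
e\rhd_w b\quad\text{iff}\quad\sT_w\,b=e\in\B,\ \text{ or }\ b\in\Pi_w\text{ and }w\Vdash U(e,b).
\]
Call $d$ \emph{cancellable} if the theory is \FDa{} and $d\equiv\imath x(x=s)$ with $s$ closed. Now define
\[
N_w(d):=\begin{cases}
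N_w(s)&\text{if $d\equiv\imath x(x=s)$ is cancellable;}\\
N_w(b)&\text{otherwise, if $d^w\rhd_w b$ for some $b$ (take the $\prec$-least);}\\
d^w&\text{in the remaining case.}
\end{cases}
\]
By (R) the recursion is well founded. Observe that $d$ is cancellable iff $d^w$ is, and that in all three cases $N_w(d)$ is determined by $w$ and $d^w$.

Call an atomic context \emph{admissible} if it is shallow or the theory is intensional. We are going to prove that every closed term $t$ satisfies the following conditions, for all $w\le u$ and all $b$:
\begin{description}
\item[(a)] $N_u(N_w(t))\equiv N_u(t)$;
\item[(b)] if $\sS_w\,\alpha[t]\in\B$ and the context is admissible, then $\sS_w\,\alpha[N_w(t)]\in\B$;
\item[(c)] if $\sT_w\,b=t\in\B$, then $N_w(t)\equiv N_w(b)$;
\item[(d)] if $t$ is a description and $b\in\Pi_w$, then $N_w(t)\equiv N_w(b)$ iff $w\Vdash U(t,b)$.
\end{description}
We first show what these conditions imply for sentences.

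\begin{lemma}\label{lem:transfer}
Suppose that all terms below $\xi$ satisfy (a)--(c). Then the following hold whenever all the expressions mentioned are below $\xi$.
\begin{description}
\item[(Per)] If $w\Vdash\varphi$ and $w\le u$, then $u\Vdash\varphi$.
\item[(Agr)] If $\sT_w\,\varphi\in\B$, then $w\Vdash\varphi$. If $\sF_w\,\varphi\in\B$, then $w\nVdash\varphi$.
\item[(Rep)] If $N_w(s)\equiv N_w(t)$, then $N_w(r[s])\equiv N_w(r[t])$, and $w\Vdash\varphi[s]$ iff $w\Vdash\varphi[t]$.
\end{description}
\end{lemma}

\begin{proof}
By (a), $N_w(s)\equiv N_w(t)$ implies $N_u(s)\equiv N_u(t)$ for all $u\ge w$.

(Per) It suffices to consider atoms. If $\sT_w\,P(N_w(t_1),\ldots,N_w(t_n))\in\B$, then $(mon)$ transfers this atom to $u$. Applying (b) and (a) to each argument gives $\sT_u\,P(N_u(t_1),\ldots,N_u(t_n))\in\B$. The case of $\E$ is the same, and the case of identity then follows from the initial remark.

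(Agr) By (b), if a signed atom with label $w$ is on $\B$, then so is the result of applying $N_w$ to its arguments. Since $\B$ is open, the closure rules settle all atomic cases except $\sT_w\,s=t$. In that case, if $s$ or $t$ is a parameter, $(sym)$ and (c) give $N_w(s)\equiv N_w(t)$. If both are descriptions, $(name)$ gives $\sT_w\,a=s\in\B$ for some $a$, then $(=)$ gives $\sT_w\,a=t\in\B$, and (c) applies twice. In the negative logics $(str)$ also gives $\sT_w\,\E s\in\B$, so $w\Vdash\E s$. Compound sentences are handled by induction on the number of connectives and quantifiers outside descriptions, directly from saturation. For $\sT_w\,\varphi\to\psi$ and $\sT_w\,\forall x\varphi$ one first uses $(mon)$ to reach each $u\ge w$.

(Rep) We use induction on the length of the context, for all $w$ at once. Instantiating a variable with a parameter changes neither this length nor the closed terms $s,t$. So the cases where the context is a sentence follow from the induction hypothesis and the initial remark. The case of the bare hole is trivial. In the remaining case $d\equiv r[s]$ and $e\equiv r[t]$ are descriptions with the hole in their body, and it suffices to prove $d^w\equiv e^w$. In an intensional theory $d$ and $e$ differ in just one maximal closed proper subterm, to which the induction hypothesis applies. In an extensional theory the induction hypothesis gives $X^d_u=X^e_u$ for all $u\ge w$. Hence $d\asymp_w e$ follows from $d\asymp_w d$, and so $d^w\equiv e^w$.\qed
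\end{proof}

The next lemma does the work which is done by cut in~\cite{IZ21}.

\begin{lemma}[Normal Form Lemma]\label{lem:nf}
Every closed term satisfies (a)--(d).
\end{lemma}

\begin{proof}
We use induction on rank. For parameters, (a) holds because ${\sim_w}\subseteq{\sim_u}$, (b) holds by $(=)$, and (c) holds by definition. Let $\xi>0$ and assume the lemma for terms below $\xi$. Then Lemma~\ref{lem:transfer} applies to all the expressions listed in (R). We establish seven facts about descriptions $d,e$ of rank at most $\xi$ and labels $w\le u$.

\smallskip\noindent(1) \emph{If $e\rhd_w b$ and $\sS_w\,\alpha[e]\in\B$, then $\sS_w\,\alpha[b]\in\B$.}

If $\sT_w\,b=e\in\B$, use $(=)$. Otherwise $b\in\Pi_w$ and $w\Vdash U(e,b)$, and by $(\imath R)$ it suffices to exclude $\sF_w\,b=e\in\B$. If that formula were on $\B$, then by $(\sF\imath)$ and (Agr) either $w\nVdash\ap{e}{b}$, or there would be $v\ge w$ and $a\in\Pi_v$ with $v\Vdash\ap{e}{a}$ and $v\nVdash a=b$. Both contradict $w\Vdash U(e,b)$.

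\smallskip\noindent(2) \emph{If $e\rhd_w b$ and $e\rhd_w c$, then $b\sim_w c$.}

If $\sT_w\,b=e\in\B$, then (1) gives $\sT_w\,b=c\in\B$. The case $\sT_w\,c=e\in\B$ is symmetric. Otherwise $c\in\Pi_w$, $w\Vdash\ap{e}{c}$ and $w\Vdash U(e,b)$, so $w\Vdash c=b$.

\smallskip\noindent(3) \emph{In an extensional theory, $d\asymp_w e$ iff $w\Vdash\Phi(d,e)$, and in that case $w\Vdash\Phi_2(d,e)$.}

By (Per) and (Rep), $X^d_v=\{b\in\Pi_v\mid v\Vdash\ap{d}{b}\}$ for all $v$, and likewise for $e$. Moreover, $\Vdash$ agrees with $\mathscr P$ on atoms $b=c$ and $\E b$, and the quantifiers have the same range. So evaluating $\Phi$ or $\Phi_2$ in $\mathscr P$ with $X^d,X^e$ amounts to evaluating $\Phi(d,e)$ or $\Phi_2(d,e)$ by $\Vdash$. The last claim follows since $\Phi\to\Phi_2$ holds in $\mathscr P$.

\smallskip\noindent(4) \emph{If $\sS_w\,\alpha[e]\in\B$ and the context is admissible, then $\sS_w\,\alpha[e^w]\in\B$.}

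In an intensional theory, apply (b) to the maximal closed proper subterms of $e$, one after another. In an extensional theory $e\in\Sub$ by Proposition~\ref{prop:sub}, so $e$ has finite rank. Then $e^w$ has finite rank too, which means that $e^w\in\Sub$. Thus $(\Phi)$ puts $\sF_w\,\Phi(e,e^w)$ or $\sS_w\,\alpha[e^w]$ on $\B$. The former is excluded by (3) and (Agr).

\smallskip\noindent(5) \emph{For $b\in\Pi_w$, $w\Vdash U(e,b)$ iff $w\Vdash U(e^w,b)$.}

In an extensional theory this follows from (3). In an intensional theory we pass from one sentence to the other by replacing occurrences of terms $t$ below $\xi$ by $N_w(t)$, one at a time. All intermediate sentences are below $\xi$, and $N_w(N_w(t))\equiv N_w(t)$ by (a). So (Rep) applies at each step.

\smallskip\noindent(6) $N_u(e^w)\equiv N_u(e)$.

It suffices to see that $(e^w)^u\equiv e^u$. In an intensional theory this is (a) for the maximal closed proper subterms of $e$. In an extensional theory it follows from ${\asymp_w}\subseteq{\asymp_u}$.

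\smallskip\noindent(7) \emph{If $e$ is not cancellable and $e\rhd_w b$, then $N_u(e)\equiv N_u(b)$.}

By $(mon)$ and (Per), $e\rhd_u b$. By (4) and (5), $e^u\rhd_u b$. Hence the second case in the definition of $N_u(e)$ applies, and (2) gives the claim.

\smallskip
Now let $d$ have rank $\xi$, and suppose first that it is not cancellable. If $N_w(d)\equiv d^w$, then (a) is (6) and (b) is (4). Otherwise $N_w(d)\equiv N_w(c)$ for some $c$ with $d^w\rhd_w c$. Then (6) and (7) give
\[
N_u(d)\equiv N_u(d^w)\equiv N_u(c)\equiv N_u(N_w(c)),
\]
which is (a). For (b), replace $d$ by $d^w$ using (4), then $d^w$ by $c$ using (1), and finally $c$ by $N_w(c)$. Condition (c) and the right-to-left direction of (d) are instances of (7).

For the other direction of (d), let $b\in\Pi_w$ and $N_w(d)\equiv N_w(b)$. As $N_w(d)$ is a parameter, $d^w\rhd_w c$ for some $c\sim_w b$, and so $c\in\Pi_w$. We claim that $w\Vdash U(d^w,c)$. By the definition of $\rhd_w$ we may assume $\sT_w\,c=d^w\in\B$. Then $(mon)$ and $(\sT\imath)$ put on $\B$ the formula $\sT_w\,\ap{d^w}{c}$ and, for all $v\ge w$ and $c'\in\Pi_v$, one of $\sF_v\,\ap{d^w}{c'}$ and $\sT_v\,c'=c$. The claim follows by (Agr). By (Rep) and (5), $w\Vdash U(d,b)$.

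Finally, let $d\equiv\imath x(x=s)$ be cancellable. Then $s$ is below $\xi$ and $N_v(d)\equiv N_v(s)$ for all $v$. Condition (a) is inherited from $s$, and so are (b) and (c) after an application of $(can)$. The sentence $U(d,b)$ is $b=s\land\forall x(x=s\to x=b)$. By (Per) it holds at $w$ iff $N_w(b)\equiv N_w(s)$, which gives (d).\qed
\end{proof}

From now on (Per), (Agr), (Rep) and fact (3) are available without any restriction on rank.

\begin{lemma}[Satisfaction Lemma]\label{lem:sat}
If a tableau for a problem has an open saturated branch $\B$, then the problem is satisfied at $w_0$ in a model on $\langle W,\le\rangle$ in which each $\D_w$ has at most $|\Pi|$ classes modulo $\approx_w$.
\end{lemma}

\begin{proof}
If the theory is not \FDb, let $\D$ be the set of closed terms with parameters in $\Pi$, and let $g(a)=a$ for each root parameter $a$. For \FDb, let $\D$ contain only the descriptions among these terms, and let $g(a)=\imath x(x=a)$ for each root parameter $a$. In both cases let $g(a)=g(a_0)$ for all other parameters. For a closed expression $\chi$ of the language with names, let $\chi^\sharp$ result from simultaneously replacing each name $\bar o$ by the term $o$ and each parameter $a$ by $g(a)$. Define
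\begin{gather*}
\|t\|=t^\sharp,\qquad o\approx_w o'\ \text{ iff }\ N_w(o)\equiv N_w(o'),\qquad\D_w=\{o\in\D\mid w\Vdash\E o\},\\
\I_w(P)=\{\langle o_1,\ldots,o_n\rangle\in\D^n\mid w\Vdash P(o_1,\ldots,o_n)\}.
\end{gather*}
Condition (M1) follows from (a) and (Per), and (M2) follows from (Rep).

We next show that $\D_w$ and $\Pi_w$ have the same image under $N_w$, which also gives the bound on the number of classes. If $b\in\Pi_w$, then by (d) the term $\imath x(x=b)$ has the normal form $N_w(b)$, and so it lies in $\D_w$. Conversely, let $o\in\D_w$ and $r\equiv N_w(o)$. Then $\sT_w\,\E r\in\B$, and $N_w(r)\equiv r$ by (a). If $r$ were a description, $(name)$ and (c) would make $N_w(r)$ a parameter, a contradiction. Hence $r\in\Pi_w$.

It follows that, for every sentence $\varphi$ of the language with names,
\begin{equation}
w\models\varphi\quad\text{iff}\quad w\Vdash\varphi^\sharp.\tag{$\star$}\label{eq:star}
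\end{equation}
For atoms this holds by definition; in the negative logics, note that by $(str)$ the relation $w\Vdash P(t_1,\ldots,t_n)$ implies $w\Vdash\E t_i$. The steps for connectives are trivial. The steps for quantifiers follow from the preceding paragraph and (Rep).

To verify (M3), let $o\in\D_w$ and $b\equiv N_w(o)\in\Pi_w$. By (d), (Rep) and (\ref{eq:star}),
\[
\|d\|\approx_w o\quad\text{iff}\quad w\Vdash U(d^\sharp,b)\quad\text{iff}\quad w\Vdash U(d^\sharp,o)\quad\text{iff}\quad w\models U(d,\bar o).
\]
The condition for \FDa{} is built into the definition of $N_w$. In an extensional theory, $w\Vdash\Phi(d,e)$ implies $d^w\equiv e^w$ by fact (3), and hence $N_w(d)\equiv N_w(e)$. Together with (\ref{eq:star}) this gives the condition for \FDP. For \FDb, suppose that $w\models\forall y(y=s\leftrightarrow y=t)$. Both $s^\sharp$ and $t^\sharp$ are descriptions, so (\ref{eq:star}) and (d) yield $w\Vdash\Phi_2(s^\sharp,t^\sharp)$. Therefore $\|s\|\approx_w\|t\|$. We have thus defined a model of the theory.

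Lastly, $N_{w_0}(g(a))\equiv N_{w_0}(a)$ for every root parameter $a$; for \FDb{} this follows from (c) and the definition of the root set. So by (Rep) and (\ref{eq:star}), a sentence $\varphi$ of the problem is satisfied at $w_0$ iff $w_0\Vdash\varphi$. By (Agr), $w_0$ satisfies all of $\Gamma$ and none of $\Delta$. In the quasi-free logics the root set also ensures that $g(a)\in\D_{w_0}$ for all $a$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let the logic be \PFL, \PQFL, \NFL, \NQFL{} or \NQFLm. Let $\K$ be the class of one-point frames or a class defined by a set $\Theta$ of first-order sentences in $\le$. Let the theory be \MFD{} or, if the logic is positive, \FDa, \FDb, or \FDP{} for a criterion $\Phi$. Then every unsatisfiable problem has a closed $\CF$-tableau. In particular, $\Gamma\models\varphi$ iff $(\Gamma,\{\varphi\})$ has a closed $\CF$-tableau.
\end{theorem}

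\begin{proof}
Take a fair tableau for an unsatisfiable problem. By Lemma~\ref{lem:sat} it has no open branch. It is finitely branching and its closed branches are finite, so it is finite by K\"onig's lemma. The last claim also uses Theorem~\ref{thm:sound}.\qed
\end{proof}

Splitting a branch into $\sT_w\,\varphi\mid\sF_w\,\varphi$ preserves realizability. Hence cut on arbitrary sentences is admissible in all the calculi.

\subsection{Finite Models}

The sentence $\forall x(a=\imath yF(x,y))$ is used in~\cite{IZ21} to illustrate that descriptions favour finite models. However, once $a=\imath yF(a,y)$ is on a branch, the identity rule of that paper also yields $a=\imath yF(\imath yF(a,y),y)$ and so on. Every open fully expanded branch containing it is therefore infinite. Proposition~\ref{prop:sub} rules this out and makes a general result possible.

Call a model \emph{finitary} if $W$ is finite and each $\D_w$ has finitely many classes modulo $\approx_w$. Following an idea of Boolos~\cite{Boo84}, let $\CF^*$ be the variant of $\CF$ in which every rule with fresh symbols, including the rules for frame formulas, has additional branches: one for each way of replacing some of the fresh symbols by symbols present on the branch. Its branching is finite, but no longer binary. The proofs of Proposition~\ref{prop:sub} and of Theorems~\ref{thm:sound} and~\ref{thm:complete} apply to $\CF^*$ unchanged.

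\begin{theorem}\label{thm:finite}
Suppose that $\K$ is the class of one-point frames or that $\Theta$ is finite. A fair $\CF^*$-tableau for a finite problem has a finite open saturated branch iff the problem is satisfiable in a finitary model.
\end{theorem}

\begin{proof}
From left to right use Lemma~\ref{lem:sat}. Conversely, take a finitary model satisfying the problem. Choose a finite set $R\subseteq\D$ which meets every $\approx_w$-class of every $\D_w$. An \emph{$R$-instance} of an open or closed term is obtained by substituting names of elements of $R$ for its free variables. Let $V$ consist of $R$, the values of the root parameters, and the values of all $R$-instances of terms occurring in the root set.

In an extensional theory we enlarge $V$. There are finitely many families of the form $(\{o\in\D_u\mid u\models\ap{d}{\bar o}\})_{u\in W}$. Two descriptions with the same family satisfy $\Phi$ at every world, so their values are $\approx_w$-equivalent for all $w$. We add to $V$ the value of one description for each family. In all cases $V$ is finite.

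We follow a realized branch as in Theorem~\ref{thm:sound}, making these choices:
\begin{itemize}
\item a witness which is required to exist is taken from $R$, as Leibniz's law permits;
\item at $(\imath R)$ we go to the right only if $b=d$ is true at $f(w)$ under $h$;
\item at $(name)$ the witness is taken from $V$;
\item if a chosen world or object is already the value of a symbol present on the branch, we take the branch which reuses that symbol.
\end{itemize}
In an extensional theory the third choice is possible by the definition of $V$. In an intensional theory it is possible because of the following invariant: if $\sS_w\,\varphi$ is on the branch and $t$ is an $R$-instance of a term occurring in $\varphi$, then $\|t^h\|$ is $\approx_{f(w)}$-equivalent to a member of $V$. This holds for the root set. A term in a conclusion of a rule is a parameter, whose value is in $V$, or a term of a premise, or it arises from a term of a premise in one of two ways. Either a variable is replaced by a parameter whose value exists at the world of the conclusion, and so is equivalent there to an element of $R$. Or a closed subterm is replaced by a term whose value is equivalent at that world. In each case the invariant is preserved, by (M1) and (M2).

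The branch so obtained is open, since it is realized. It has no more labels than the model has worlds, and at most $|V|$ parameters besides the root ones. By Proposition~\ref{prop:sub} and the finiteness of $\Theta$, it contains finitely many formulas. Each step of a fair construction adds a new formula, so the branch is finite. It is saturated by fairness.\qed
\end{proof}

Under the assumption on $\K$ in Theorem~\ref{thm:finite}, breadth-first construction of a fair $\CF^*$-tableau therefore decides satisfiability for any class of finite problems whose satisfiable members have finitary models.

\subsection{Interpolation}

The rule $(=)$ never inserts a description into a formula. This allows us to apply Maehara's method~\cite{Tak87}, although the language cannot quantify over the non-existent objects which parameters may denote.

\begin{theorem}\label{thm:interp}
Consider classical \MFD{} over \PFL, \PQFL, \NFL{} or \NQFL, or classical \FDa{} over \PFL{} or \PQFL. If $\varphi\models\psi$, then there is a sentence $\theta$ with $\varphi\models\theta$ and $\theta\models\psi$ whose parameters and non-logical predicates occur in both $\varphi$ and $\psi$.
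\end{theorem}

\begin{proof}
We omit the label. Say that $\theta$ \emph{separates} $(\Sigma_1,\Sigma_2)$ if its parameters and non-logical predicates occur in both sets, and neither $\Sigma_1\cup\{\sF\theta\}$ nor $\Sigma_2\cup\{\sT\theta\}$ is realizable. In that case $\neg\theta$ separates $(\Sigma_2,\Sigma_1)$. Take a closed tableau for $(\{\varphi\},\{\psi\})$ which starts with the whole root set. We show, by induction from the leaves, that whenever $\Sigma_1\cup\Sigma_2$ is the set of formulas on a branch just before a rule application, $(\Sigma_1,\Sigma_2)$ has a separator.

By symmetry, assume that the first premise of the rule, as displayed in Fig.~\ref{fig:rules}, is in $\Sigma_2$. Suppose first that all premises are in $\Sigma_2$. For a closure rule take $\neg\bot$. Otherwise let $\theta_i$ separate $(\Sigma_1,\Sigma_2\cup\Psi_i)$, where the $\Psi_i$ are the sets of conclusions. The only parameter or non-logical predicate of $\Psi_i$ which may be absent from the premises is the fresh parameter. It does not occur in $\Sigma_1$, and so not in $\theta_i$. By Lemma~\ref{lem:sound} the conjunction of the $\theta_i$ is a separator.

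The other premises can be copied into $\Sigma_2$ one at a time. Let $\sT\mu\in\Sigma_1$ be such a premise, and let $\theta$ separate $(\Sigma_1,\Sigma_2\cup\{\sT\mu\})$. If all parameters and non-logical predicates of $\mu$ occur in $\Sigma_2$, then $\mu\land\theta$ separates $(\Sigma_1,\Sigma_2)$. Otherwise, by inspection of the rules, there is a parameter $b$ not occurring in $\Sigma_2$ such that one of two cases holds.
\begin{itemize}
\item $\mu$ is $\E b$. Take $\exists x\,\theta[b/x]$, with $x$ new.
\item $\mu$ is $b=t$, and $t$ occurs in the first premise. Take $(\mu\land\theta)[b/t]$. Here $t$ occurs in both sets and does not contain $b$.
\end{itemize}
In each case the new sentence is true in every realization of $\Sigma_1$. If it were true in a realization of $\Sigma_2$, then resetting $h(b)$ to the witness, or to $\|t^h\|$, would realize $\Sigma_2\cup\{\sT\mu,\sT\theta\}$. So it is a separator.

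At the root put $\sT\varphi$ into $\Sigma_1$ and $\sF\psi$ into $\Sigma_2$. In the quasi-free logics put each $\sT\,\E a$ on every side on which $a$ occurs, and put $\sT\,\E a_0$ into $\Sigma_1$. A separator of this pair is the required sentence.\qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest systems are those of~\cite{IZ21}, which use unsigned formulas. Their cut rule splits a branch into $b=d\mid b\neq d$, for a denoting parameter $b$ and a description $d$ on the branch. It is stated in~\cite[Sect.~5]{IZ21}, without proof, that cut could be replaced by the rules
\[
(RL_1)\ \frac{\neg\varphi[x/d]}{\neg\varphi[x/b]\mid b\neq d}\qquad\qquad(RL_2)\ \frac{\neg\varphi[x/d],\ \E b}{\neg\varphi[x/b]\mid b\neq d}
\]
with $\varphi$ atomic. For the positive logics this is not so.

\begin{proposition}\label{prop:RL}
The calculi of~\cite{IZ21} for \PFL{} and \PQFL{} are incomplete if cut is replaced by $(RL_1)$ and $(RL_2)$.
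\end{proposition}

\begin{proof}
The sentence $\lambda$ is valid, by Example~\ref{ex:liar} and Theorem~\ref{thm:sound}. Consider formulas of the four forms
\[
\neg\forall z\,\neg(s=t),\qquad\neg\neg(s=t),\qquad s=t,\qquad\E b,
\]
where $s,t$ are descriptions, which in the first form may contain $z$ free. The root $\neg\lambda$ has the first form. Among such formulas there is no negated atom, no identity with a parameter as one side, no formula $\E d$, and no complementary pair. Hence the only applicable rules are those for $\neg\forall$ and $\neg\neg$, those introducing $\E b$, and the identity rule, which here can only exchange a description for a description. All of them preserve the four forms, so no branch closes.\qed
\end{proof}

One may ask whether $(\imath R)$ is just the analytic cut in another notation. The next result, proved in the Appendix, shows that it is not. It also shows that cut, though dispensable, may be worth keeping as an optional rule in proof search.

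\begin{proposition}\label{prop:gap}
There are sentences $\chi_k$ which have proofs with polynomially many nodes (in $k$) in the calculus of~\cite{IZ21} for \PFL, whereas the least number of nodes in their $\CF$-proofs, for classical \MFD{} over \PFL, is not bounded by any elementary function of $k$.
\end{proposition}

Indrzejczak~\cite{Ind20} proved constructive cut elimination for sequent calculi for \MFD, which can also be adapted to intuitionistic logic. As explained in~\cite{IZ21}, that approach is purely proof-theoretic, relies on an identity rule with three premises, and does not aim at analytic proof search. A cut-free analytic calculus for the classical Russellian theory is given in~\cite{Ind23}. Thus the absence of cut is not by itself new for the classical negative case. Our main contribution concerns the positive logics, the Kripke semantics, and the stronger theories.

K\"urbis~\cite{Kur26} has recently formulated classical tableau rules for \MFD, \FDa{} and \FDb{} over \PFL. He relates them to the axiomatic formulations by proving the axioms and deriving the rules. Semantic completeness and the admissibility of cut are not treated there. He has also proved normalization for classical and intuitionistic natural deduction with descriptions, in negative~\cite{Kur25} and in positive free logic (see the accounts in~\cite{Kur26,Pet26}). Neutral free logics, which we do not cover, are studied in~\cite{IP24,Pet26}.

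Interpolation has been obtained from cut-free calculi for Russellian descriptions~\cite{IndCIT}, and a version in which descriptions are applied by $\lambda$-abstraction has been extended to free and intuitionistic logics~\cite{GOP24}. Those descriptions can be paraphrased away, as can the ones in the negative cases of Theorem~\ref{thm:interp}. The positive cases appear to be new.

\section{Conclusions}\label{sec:concl}

Tableaux for free description theories need neither cut nor a rule with three branches. It is enough to name the sides of an identity, to rewrite terms towards parameters, and to let $(\imath R)$ act on true atoms as well as false ones. The countermodel is built on the frame given by the branch and, up to identity, has no existing objects other than its parameters. For this reason a single proof covers all first-order frame conditions and also yields finitary models. The following questions are left open:
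\begin{enumerate}
\item Does Theorem~\ref{thm:interp} extend to the intuitionistic logics and the extensional theories?
\item Can $(\Phi)$ be restricted to descriptions $e$ which actually occur on the branch?
\item Can normal forms be used in the same way for modal logics with non-rigid descriptions, where Leibniz's law is restricted?
\end{enumerate}

\appendix
\section{Omitted Proof}

\subsection*{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Orevkov~\cite{Ore79} constructed first-order sentences $C_k$, without identity or function symbols, which have \textsf{LK}-proofs with $O(k)$ sequents, but for which the least number of sequents in a cut-free proof has no elementary bound. The standard translations between sequent proofs and tableaux, and between sets of connectives, have polynomial cost and preserve the absence of cut. So we may write $C_k$ with $\neg,\land,\forall$ and speak of first-order tableaux for $\neg C_k$. We use the well-known device of recording the cut formulas in the sentence to be proved.

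Take a closed first-order tableau with cuts for $\neg C_k$ which has polynomially many nodes. We may assume that every parameter used on a branch is either a fixed parameter $a$ or was introduced on that branch as a witness. Let $A_1,\ldots,A_m$ be the cut formulas, with the parameters of $A_i$ replaced by new variables $\vec y_i$. With a new predicate $Q$ and a new variable $x$, put
\[
\chi_k:=\neg\Bigl(\E a\land\neg C_k\land\bigwedge_{i\le m}\forall\vec y_i\,\neg Q(\imath x(x=a\land A_i))\Bigr).
\]

In the calculus of~\cite{IZ21} we imitate the given tableau, and $\E b$ is then available for every parameter $b$ on a branch. To imitate a cut on an instance $A$ of $A_i$, instantiate $\vec y_i$ so that $d\equiv\imath x(x=a\land A)$ appears, and cut on $a=d$. From $a=d$, the description rule with both parameters equal to $a$ gives one closed branch and one containing $a=a\land A$, hence $A$. From $a\neq d$, the rule for negated descriptions gives either $\neg(a=a\land A)$, which leaves only $\neg A$ open, or $c\neq a$ and $c=a\land A$, which closes. Thus each cut costs polynomially many nodes and no subtree is duplicated.

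Now take a closed $\CF$-tableau for $(\emptyset,\{\chi_k\})$ and prune it, starting from the root. At each application of $(\imath R)$ keep only the right subtree. At each decomposition of $\sT\,Q(t)\to\bot$ keep only the subtree beginning with $\sF\,Q(t)$. By induction along the remaining branches, no signed identity and no formula $\sT\,Q(t)$ occurs on them, and the only signed atoms containing descriptions have the form $\sF\,Q(t)$. Nor does any formula $\sF\,\E t$ occur. Hence every remaining branch is closed by formulas obtained from $\sT\,\neg C_k$ by the rules for connectives and quantifiers. Erasing all other formulas leaves a closed cut-free first-order tableau for $\neg C_k$ with no more nodes than the original one. The claim follows from Orevkov's lower bound.\qed
\end{proof}

\end{document}
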